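\documentclass[preprint,number,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\matt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\vect}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of the convergence theorem for the REHSS iteration for saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Salkuyeh and Masoudi for their relaxed HSS (REHSS) iteration. As in their work, the saddle point problem has a symmetric positive definite $(1,1)$-block and a constraint block of full row rank. Under their condition on the parameter, one block row operation shows that the matrix pencil of the splitting is nonsingular on the closed unit disk. Neither the inverse of the preconditioner nor the iteration matrix is computed, and no eigenvector is used. The same identity shows that, for positive parameters, their condition is also necessary.
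\end{abstract}

\begin{keyword}
Saddle point problems \sep Relaxed HSS preconditioner \sep Convergence \sep Matrix pencil \sep Schur complement.

\MSC[2020] 65F08 \sep 65F10.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{Sec1}

We consider the saddle point problem
\begin{equation}\label{saddle}
\cA u=\matt{A}{B^T}{-B}{0}\vect{x}{y}=\vect{f}{g}\equiv b.
\end{equation}
Our standing assumptions are that $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD) and that $B\in\mathbb{R}^{m\times n}$ has rank $m<n$. Discretized Stokes equations and equality constrained quadratic programs are typical sources of such systems; see the survey \cite{BGL}.

In \cite{BGN}, Bai, Golub and Ng introduced the Hermitian and skew-Hermitian splitting (HSS) iteration, and Benzi and Golub in \cite{BG} used it to precondition saddle point problems. A relaxed form of this preconditioner was given by Cao et al.\ in \cite{CYJN}. In \cite{SM}, Salkuyeh and Masoudi proposed another relaxation, called REHSS, with a parameter $\alpha>0$. Their main theorem \cite[Theorem~1]{SM} states that the corresponding stationary iteration converges if $\alpha$ exceeds the largest eigenvalue of $B(\frac12A^{-1}-I)B^T$. Related families of preconditioners have since been studied, e.g., in \cite{CRY,HEFS}.

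In this paper, we prove that theorem by showing that the pencil $\cP-t\cR$ of the REHSS splitting $\cA=\cP-\cR$ is nonsingular for all complex $t$ with $|t|\le1$. The observation is that the Schur complement of this pencil is affine in $t$. It is SPD at $t=1$, and the condition on $\alpha$ says precisely that it is SPD at $t=-1$. Its Hermitian part is therefore positive definite on the whole disk.

The ingredients are classical. Testing the sum and the difference of the two parts of a splitting is the idea of the Householder--John theorem (see \cite{OP}): if $M-N$ and $M^*+N$ are Hermitian positive definite, then $M^{-1}N$ has spectral radius less than one. That theorem does not apply directly to the nonsymmetric matrix $\cA$, and we do not use it. In \cite{LV}, Li and Vuik analysed the closely related SIMPLE preconditioner by reducing its eigenvalue problem to one for two Schur complements; see also \cite{WCN}. A similar reduction underlies the analysis of the preconditioned Uzawa method \cite{EG}. Our contribution is to combine these ideas so that the theorem of \cite{SM} needs no description of the spectrum.

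We write $\rho(X)$ for the spectral radius of $X$ and $X^*$ for its conjugate transpose. If $X$ is real symmetric, $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$ are its extreme eigenvalues.

Section~\ref{Sec2} recalls the REHSS iteration and its original analysis. The new proof and its consequences are in Section~\ref{Sec3}. In Section~\ref{Sec4} we recover the other two theorems of \cite{SM}, and Section~\ref{Sec5} contains some concluding remarks.

\section{A review of the REHSS preconditioner}\label{Sec2}

For a real parameter $\alpha$, the REHSS splitting of \cite{SM} is $\cA=\cP-\cR$, where
\begin{equation}\label{split}
\cP=\matt{A}{AB^T}{-B}{\alpha I},\qquad
\cR=\matt{0}{(A-I)B^T}{0}{\alpha I}.
\end{equation}
When the preconditioner $\cP$ is nonsingular, the iteration $\cP u^{k+1}=\cR u^k+b$ has the iteration matrix $\Gamma=\cP^{-1}\cR$. It converges to the solution of \eqref{saddle} from every initial guess if and only if $\rho(\Gamma)<1$. We put
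\begin{equation}\label{defs}
C=BA^{-1}B^T,\qquad Q=\tfrac12C-BB^T,\qquad \delta=\lambda_{\max}(Q).
\end{equation}
The matrix $C$ is SPD, because $A$ is SPD and $B$ has full row rank. In this notation, \cite[Theorem~1]{SM} asserts that $\rho(\Gamma)<1$ for every $\alpha>\max\{\delta,0\}$.

The proof in \cite{SM}, which is the simplest earlier proof known to us, writes $\cP$ as a product of four block matrices and multiplies their inverses to obtain $\cP^{-1}$. It then computes $\cP^{-1}\cA$ and $\Gamma$, and separates the spectrum of $\Gamma$ into zero and the eigenvalues of an $m\times m$ block. Finally, it expresses the latter through a generalized Rayleigh quotient and bounds this quotient on both sides. The proof below replaces these steps by one row operation and one positivity check.

\section{Convergence of the REHSS iteration}\label{Sec3}

The following theorem contains \cite[Theorem~1]{SM}. The assumption $\alpha>0$ is not needed.

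\begin{thm}\label{th1}
Let $A$ be SPD, let $B$ have full row rank, and let $\delta$ be the largest eigenvalue of $Q=B(\frac12A^{-1}-I)B^T$. If $\alpha>\delta$, then $\cP$ is nonsingular and $\rho(\Gamma)<1$.
\end{thm}

\begin{proof}
For $t\in\mathbb{C}$, add $BA^{-1}$ times the first block row of
\[
\cP-t\cR=\matt{A}{(1-t)AB^T+tB^T}{-B}{(1-t)\alpha I}
\]
to the second. The result is block upper triangular, with diagonal blocks $A$ and
\begin{equation}\label{key}
Z(t)=(1-t)(\alpha I+BB^T)+tC=(1-t)(\alpha I-Q)+\tfrac12(1+t)C.
\end{equation}
Let $|t|\le1$. The matrices $\alpha I-Q$ and $C$ are SPD, and the numbers $\re(1\pm t)$ are nonnegative and not both zero. Hence $\re\,(y^*Z(t)y)>0$ for every nonzero $y\in\mathbb{C}^m$, so $Z(t)$ and $\cP-t\cR$ are nonsingular. Taking $t=0$ shows that $\cP$ is nonsingular. Taking $t=1/\lambda$ shows that $\lambda I-\Gamma=\lambda\cP^{-1}(\cP-t\cR)$ is nonsingular whenever $|\lambda|\ge1$.
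\end{proof}

The row operation is valid for every real $\alpha$ and every $t\in\mathbb{C}$, and it gives
\begin{equation}\label{det}
\det(\cP-t\cR)=\det A\,\det Z(t).
\end{equation}
This yields the converse of Theorem~\ref{th1}.

\begin{cor}\label{cor1}
If $\cP$ is nonsingular and $\rho(\Gamma)<1$, then $\alpha>\delta$.
\end{cor}

\begin{proof}
For $-1\le t\le1$ the matrix $\cP-t\cR=\cP(I-t\Gamma)$ is nonsingular. By \eqref{det}, so is the real symmetric matrix $Z(t)$. Thus the continuous function $\lambda_{\min}(Z(t))$ has no zero on $[-1,1]$. It is positive at $t=1$, where $Z(1)=C$, and hence also at $t=-1$, where $Z(-1)=2(\alpha I-Q)$.
\end{proof}

In \cite[Corollary~1]{SM}, convergence for all $\alpha>0$ is obtained when $\lambda_{\min}(A)>\frac12\kappa(B)^2$, where $\kappa(B)\ge1$ is the spectral condition number of $B$. The factor $\kappa(B)^2$ can be dropped.

\begin{cor}\label{cor2}
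If $\lambda_{\min}(A)\ge\frac12$, then $\rho(\Gamma)<1$ for every $\alpha>0$.
\end{cor}

\begin{proof}
The matrix $\frac12A^{-1}-I$ is negative semidefinite. So $\delta\le0$, and Theorem~\ref{th1} applies.
\end{proof}

The constant $\frac12$ cannot be lowered. For $A=aI$ with $0<a<\frac12$ and $B=[\,I\ \ 0\,]$ we have $\delta=\frac1{2a}-1>0$, and Corollary~\ref{cor1} excludes $\rho(\Gamma)<1$ for $0<\alpha\le\delta$.

\section{Properties of the preconditioned matrix}\label{Sec4}

For completeness we also derive \cite[Theorems~2 and~3]{SM}. Nothing in Section~\ref{Sec3} depends on them. Let $\alpha>0$ be arbitrary and put $S=Z(0)=\alpha I+BB^T$. Then $S$ is SPD, and $\cP$ is nonsingular by \eqref{det}.

Part (a) of the next theorem is read off from \eqref{det}. Part (b) uses the Rayleigh quotient from \cite{SM}. Part (c) follows the elimination in \cite{SM}, but avoids the quadratic equation for $\mu$ solved there.

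\begin{thm}\label{th2}
Let $\alpha>0$.\\
(a) The eigenvalues of $\cP^{-1}\cA$, counted with algebraic multiplicity, are $1$ repeated $n$ times and the eigenvalues $\mu_1,\ldots,\mu_m$ of $S^{-1}C$.\\
(b) With $\beta=\lambda_{\min}(BB^T)>0$, each $\mu_i$ is real and satisfies
\[
\frac{\beta}{\alpha+\beta}\cdot\frac1{\lambda_{\max}(A)}\le\mu_i\le\frac1{\lambda_{\min}(A)}.
\]
In particular, as $\alpha\to0$, all limit points of the $\mu_i$ lie between $1/\lambda_{\max}(A)$ and $1/\lambda_{\min}(A)$, endpoints included.\\
(c) If $(\mu,[x;y])$ is an eigenpair of $\cP^{-1}\cA$, then $x\ne0$, and either $\mu=1$ or
\[
\mu=\frac{\alpha\,x^*B^TBx+x^*(B^TB)^2x}{x^*(\alpha I+B^TB)A(\alpha I+B^TB)x}.
\]
\end{thm}

\begin{proof}
(a) For $\mu\ne1$ and $t=1/(1-\mu)$ we have $\mu\cP-\cA=(\mu-1)(\cP-t\cR)$ and $\mu S-C=(\mu-1)Z(t)$. Hence \eqref{det} gives
\[
\det(\mu\cP-\cA)=(\mu-1)^n\det A\,\det(\mu S-C).
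\]
This polynomial identity extends to $\mu=1$. Dividing it by $\det\cP=\det A\,\det S$ proves (a).

(b) Let $Cv=\mu_iSv$ with $v^*v=1$, and put $w=B^Tv$. Then $w^*w\ge\beta$ and
\[
\mu_i=\frac{w^*w}{\alpha+w^*w}\cdot\frac{w^*A^{-1}w}{w^*w}.
\]
The first factor lies in $[\beta/(\alpha+\beta),1]$, and the second lies between the extreme eigenvalues of $A^{-1}$.

(c) The two block rows of $(\mu\cP-\cA)[x;y]=0$ are
\[
(\mu-1)Ax+(\mu A-I)B^Ty=0,\qquad \mu\alpha y=(\mu-1)Bx.
\]
By (a) and (b), $\mu\ne0$. So $x=0$ would force $y=0$, which is impossible. If $\mu\ne1$, substitute $y$ from the second equation into the first and multiply by $\mu\alpha/(\mu-1)$. This gives $\mu Az=B^TBx$, where $z=(\alpha I+B^TB)x\ne0$. Multiplication by $z^*$ yields the formula.
\end{proof}

The last result uses only the rank of $\cR$.

\begin{thm}\label{th3}
For $\alpha>0$, the minimal polynomial of $\cP^{-1}\cA$ has degree at most $m+1$. Consequently, every Krylov subspace generated by $\cP^{-1}\cA$ and a single vector has dimension at most $m+1$.
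\end{thm}

\begin{proof}
The matrix $\cR$ has at most $m$ nonzero columns, so the range $V$ of $\Gamma$ has dimension at most $m$. Let $q$ be the characteristic polynomial of the restriction of $\Gamma$ to its invariant subspace $V$. The Cayley--Hamilton theorem gives $q(\Gamma)\Gamma=0$. Since $\Gamma=I-\cP^{-1}\cA$, the nonzero polynomial $(1-s)q(1-s)$, of degree at most $m+1$, annihilates $\cP^{-1}\cA$.
\end{proof}

\section{Concluding remarks}\label{Sec5}

For $A$ SPD and $B$ of full row rank, we have obtained the REHSS convergence theorem from the single identity \eqref{key}. The nonsingularity of $\cP$ and the bound on $\rho(\Gamma)$ follow together, without a distinction between zero and nonzero eigenvalues and without proving that the eigenvalues are real. The identity also explains the matrix $Q$ of \cite{SM}: the Schur complement of $A$ in $\cP+\cR$ is $2(\alpha I-Q)$. The iteration is well defined with $\rho(\Gamma)<1$ exactly when this Schur complement is positive definite.

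\end{document}
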